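# A Short Proof of Universal Approximation for Functional Multi Layer Perceptrons

Claude

*Autonomous unpublished manuscript*

*Abstract*—**Rossi, Conan-Guez and Fleuret showed that perceptrons with one hidden layer and a sufficiently rich set of weight functions uniformly approximate every continuous function on a compact subset of $L^p(\mu)$. Here $\mu$ is a finite Borel measure on $\mathbb{R}^d$, compactly supported if $p=1$. The activation must be Riemann integrable on a compact interval on which it is not almost everywhere a polynomial. We give a short, self-contained proof of this theorem, which replaces the usual smoothing of the activation by a repeated primitive. We also prove their consistency theorem, for a compact parameter set and under continuity, domination and independence assumptions, from the ordinary strong law of large numbers.**

## I. Introduction

Spectra, growth curves and many other observations are best treated as functions [1]. Rossi, Conan-Guez and Fleuret [2] adapted the Multi Layer Perceptron (MLP) to such data by letting each hidden neuron integrate its input against a weight function. Their main result is that this model is a universal approximator on compact subsets of $L^p(\mu)$.

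Their proof treats $p=1$, $1<p<\infty$ and $p=\infty$ separately. Each case is reduced to approximation theorems of Stinchcombe [3], and the condition on the activation is handled by a theorem of Hornik [4]. The shortest self-contained route we know follows Leshno, Lin, Pinkus and Schocken [5], [6], and is given by Ismailov [7] for continuous activations and infinite dimensional inputs. It settles smooth activations on the real line, extends the result by convolution, and then lifts it to the input space through exponentials.

In this paper, one computation replaces these stages. Suppose for the moment that the activation $T$ is continuous and that all continuous linear forms $\ell$ are allowed as weights. Let $\Lambda$ be a continuous linear functional that vanishes on all networks, choose $S$ with $S^{(r)}=T$, and consider

$$\Lambda\big(S(b+t_1\ell_1+\dots+t_r\ell_r)\big).$$

Its $r$-th derivative in $b$ is zero, so it is a polynomial in $b$ of degree less than $r$. The same is then true of its mixed derivative in $t_1,\dots,t_r$ at $0$, which is $T(b)\,\Lambda(\ell_1\cdots\ell_r)$. If $T$ is not a polynomial, then $\Lambda(\ell_1\cdots\ell_r)=0$, and the Stone–Weierstrass theorem gives $\Lambda=0$. Taking one more primitive handles both the discontinuous activations and the restricted weights allowed in [2].

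Section II recalls the model. Section III states the approximation theorem and the consistency theorem of [2], and section IV compares our arguments with earlier ones. Complete proofs follow the conclusion, in sections VI and VII.

## II. Functional Multi Layer Perceptrons

### A. Functional MLP

Let $\mu$ be a finite positive Borel measure on $\mathbb{R}^d$, and let $p,q\in[1,\infty]$ be conjugate exponents. Fix an activation $T:\mathbb{R}\to\mathbb{R}$ and a set of weight functions $M\subset L^q(\mu)$. A *network* is a function on $L^p(\mu)$ of the form

$$H(g)=\sum_{i=1}^k a_i\,T\Big(b_i+\int w_i g\,d\mu\Big), \tag{1}$$

with $k\ge1$, $a_i,b_i\in\mathbb{R}$ and $w_i\in M$. Networks form a vector space, although $M$ need not be one.

### B. Parametric weights and sampled inputs

For estimation, $k$ is fixed and $\mu$ is a probability measure on a Borel set $Z\subset\mathbb{R}^d$. All parameters are gathered in a vector $w$, which ranges over a nonempty compact subset $W$ of a Euclidean space. The $k$ weight functions are the coordinates of a map $F(w,\cdot):Z\to\mathbb{R}^k$.

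The $j$-th input is observed at random points $X^j_l$, with errors $\varepsilon^j_l$ (which are zero in [2]). The exact integrals and their sampled versions are

$$v(g,w)=\int F(w,x)g(x)\,d\mu(x),\qquad \widehat v^{\,j}_m(g,w)=\frac1m\sum_{l=1}^m F(w,X^j_l)\big(g(X^j_l)+\varepsilon^j_l\big).$$

We write $c(y,w,v)$ for the loss when the target is $y$, the parameter is $w$ and the integrals are $v\in\mathbb{R}^k$. The quadratic error of (1) corresponds to $c(y,w,v)=\big(\sum_i a_iT(b_i+v_i)-y\big)^2$.

## III. Theoretical results

### A. Universal approximation

The following statement is Corollary 1 of [2].

**Theorem 1.** *Let $\mu$ be a finite positive Borel measure on $\mathbb{R}^d$, let $1\le p\le\infty$ have conjugate exponent $q$, and let $M\subset L^q(\mu)$. Assume that:*

1. *if $p>1$, then $M$ is dense in $L^q(\mu)$;*
2. *if $p=1$, then $\mu$ has compact support, and every continuous function on $\mathbb{R}^d$ can be approximated uniformly on compact sets by elements of $M$;*
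3. *there is a compact interval $I=[\alpha,\beta]$, $\alpha<\beta$, on which $T$ is Riemann integrable and is not almost everywhere equal to a polynomial.*

*Then for every compact $K\subset L^p(\mu)$, every continuous $f:K\to\mathbb{R}$ and every $\epsilon>0$, some network $H$ satisfies $\sup_K|f-H|<\epsilon$.*

*Proof:* See section VI. ■

Assumption 3 spells out the meaning of "non polynomial" in [2], and this reading is forced. Indeed, let $T$ be the indicator of a closed nowhere dense set $A$, let $\mu\neq0$, and let $K$ consist of the constant functions $s\in[0,1]$. Every network is constant on a dense subset of $K$, so $f(s)=s$ cannot be approximated. Taking $A=\{0\}$ shows that null sets must be disregarded. Taking $A$ of positive measure shows that integrability on one interval and non-polynomiality on another would not suffice.

### B. Consistency

Given examples $(G^j,Y^j)$, where $G^j$ is observed at $m^j$ points, the true and computable errors are

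$$\lambda(w)=E\,c\big(Y^1,w,v(G^1,w)\big),\qquad \widehat\lambda^m_n(w)=\frac1n\sum_{j=1}^n c\big(Y^j,w,\widehat v^{\,j}_{m^j}(G^j,w)\big),$$

with $m=\min_{j\le n}m^j$. Let $W^*$ be the set of minimizers of $\lambda$, and let $\widehat w^m_n$ be any minimizer of $\widehat\lambda^m_n$. The regularity assumptions are only summarized in [2]. We use the following ones.

- **(A1)** $F$ is continuous in $w$ and measurable in $x$, and $|F(w,x)|\le D(x)$ for some $D\in L^1(\mu)$. The loss $c$ is measurable in $y$ and continuous in $(w,v)$.
- **(A2)** The pairs $(G^j,Y^j)$ are independent and identically distributed (i.i.d.). The inputs lie in a measurable space $\mathcal G$ of real functions on $Z$, such that $(g,x)\mapsto g(x)$ is measurable and $Dg\in L^1(\mu)$ for all $g\in\mathcal G$. Moreover, $E\sup_w|c(Y^1,w,v(G^1,w))|<\infty$.
- **(A3)** For each $j$, the pairs $(X^j_l,\varepsilon^j_l)_{l\ge1}$ are i.i.d. The point $X^j_l$ has law $\mu$, and $\varepsilon^j_l$ is integrable, centered and independent of $X^j_l$.
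- **(A4)** Either (a) each $G^j$ is independent of $(X^j_l,\varepsilon^j_l)_{l\ge1}$, or (b) $Z$ is compact and $\mathcal G=C(Z)$ with its Borel $\sigma$-algebra.

**Theorem 2.** *Under (A1)–(A4), almost surely,*

$$\lim_{n\to\infty}\ \limsup_{m\to\infty}\ \operatorname{dist}(\widehat w^m_n,W^*)=0.$$

*Proof:* See section VII. ■

This is a precise form of Theorem 1 of [2]. We write an upper limit in $m$ because the limit need not exist when minimizers are not unique. Case (a) allows inputs in $L^p(\mu)$ when $D\in L^q(\mu)$. Case (b) covers the journal version [8, Theorem 8 in the arXiv text], in which we understand the errors along each curve to be identically distributed.

## IV. Comparison with earlier proofs

Several ingredients of section VI are borrowed. The use of an annihilating functional for networks comes from Cybenko [9], and the use of Stone–Weierstrass from Hornik, Stinchcombe and White [10]. Baghbanbashi and Ghorbanalizadeh [11] combine the two on the algebra generated by linear forms, as we do. They treat continuous squashing activations and quote the finite dimensional case. Reading Riemann sums as networks, and producing monomials by differentiating in the weights at zero, are ideas found in [5], [6]. Gaining regularity through primitives is an old device of analysis.

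The step that we have not found in earlier work is to differentiate one repeated primitive in two ways, in the threshold and in the weights. The convolution proof needs a smooth version of $T$ with a nonzero $r$-th derivative. To obtain it, one introduces test functions $\varphi$, shows that $T*\varphi$ is a limit of networks, and uses an approximate identity to recover $T$ from these convolutions. In our equation (3), the first primitive of $T$ appears directly as a factor, so nothing has to be recovered. We need no test functions, convolution or approximate identity. We also need no separate one dimensional theorem and no lifting through exponentials. The weak-$*$ arguments and Lusin's theorem used in [2] disappear as well.

Other direct proofs concern different statements, with finite dimensional inputs. Monico [12] uses three hidden layers and a squashing activation, Park and Wojtowytsch [13] treat analytic activations, and Chong [14] gives a quantitative algebraic proof for continuous ones.

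For Theorem 2 we claim no new idea. The argument is the classical one of Wald [15] and Jennrich [16]. It uses a uniform law of large numbers, which [8] derives from a theorem of Andrews [17] and which we prove directly.

## V. Conclusion

Under the hypotheses of [2], universal approximation by functional MLP follows from a Riemann sum, one differentiation identity and textbook functional analysis. The same argument serves for every $p$, with weights taken exactly in $M$. Under (A1)–(A4), consistency follows from compactness and the ordinary strong law of large numbers.

## VI. Proof of theorem 1

We use four textbook facts.

- *Hahn–Banach:* a proper closed subspace of a normed space is annihilated by a nonzero continuous linear functional.
- *Stone–Weierstrass:* a subalgebra of $C(K)$ that contains $1$ and separates points is dense.
- *Darboux:* for a Riemann integrable function, the gap between upper and lower sums tends to $0$ with the mesh, uniformly over partitions.
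- A finite signed Borel measure on $\mathbb{R}^d$ is determined by its integrals of bounded continuous functions.

Write $\|\cdot\|$ for the supremum norm on $K$. Let $V$ be the set of functions in $C(K)$ that are uniform limits of networks (the networks themselves may be discontinuous). It is a closed subspace of $C(K)$. Let $\Lambda$ be a continuous linear functional on $C(K)$ that vanishes on $V$. By Hahn–Banach, it suffices to prove that $\Lambda=0$.

Put $\ell_w(g)=\int wg\,d\mu$, and let $L\subset C(K)$ be the vector space of the $\ell_w$ with $w$ bounded and continuous. Since $K\subset L^1(\mu)$, the fourth fact shows that $L$ separates the points of $K$. By assumption 1 or 2, every bounded continuous $w$ is an $L^q(\mu)$ limit of elements of $M$. As $K$ is bounded, Hölder's inequality shows that every element of $L$ is a uniform limit on $K$ of forms $\ell_w$ with $w\in M$.

Let $U(x)=\int_\alpha^xT$ for $x\in I$. This function is continuous, and it is not a polynomial because $U'=T$ almost everywhere. Choose $\delta>0$ such that $U$ is not a polynomial on $J=(\alpha+\delta,\beta-\delta)$. Such a $\delta$ exists: otherwise the polynomials on these nested intervals would coincide, and would equal $U$ on $I$.

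**Step 1: Riemann sums.** We show that

$$b\mapsto\Lambda\big(U(b+\ell)\big)\ \text{ is constant on } J,\quad\text{for all }\ell\in L\text{ with }\|\ell\|<\delta. \tag{2}$$

Fix $b<b'$ in $J$, and first take $\ell=\ell_w$ with $w\in M$ and $\|\ell\|<\delta$. For $h=(b'-b)/N$, the network $h\sum_{i=0}^{N-1}T(b+ih+\ell(g))$ is a Riemann sum for

$$\int_{b+\ell(g)}^{b'+\ell(g)}T=U(b'+\ell(g))-U(b+\ell(g)).$$

Its subdivision extends to a partition of $I$ of mesh at most $h$, and its error is at most the gap between the upper and lower sums of $T$ for that partition. The error therefore tends to $0$ uniformly in $g$ as $N\to\infty$, so $U(b'+\ell)-U(b+\ell)\in V$. Since $U$ is uniformly continuous and $V$ is closed, this extends to all $\ell\in L$ with $\|\ell\|<\delta$. Applying $\Lambda$ gives (2).

**Step 2: differentiating in two ways.** Let $r\ge0$ and $\ell_1,\dots,\ell_r\in L$, and choose $S\in C^r(I)$ with $S^{(r)}=U$. For $b\in J$ and $t\in\mathbb{R}^r$ with $\|\sum_i t_i\ell_i\|<\delta$, set

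$$\Phi(b,t)=\Lambda\big(S(b+t_1\ell_1+\dots+t_r\ell_r)\big).$$

We may differentiate up to $r$ times under $\Lambda$. Indeed, $S,\dots,S^{(r)}$ are uniformly continuous, so the difference quotients converge uniformly on $K$.

By (2), $\partial_b^r\Phi(b,t)=\Lambda\big(U(b+\sum_i t_i\ell_i)\big)$ does not depend on $b$. Hence $\Phi(\cdot,t)$ is a polynomial of degree at most $r$ for every $t$. These polynomials form a vector space which, by Lagrange interpolation, is closed under pointwise limits on $J$. The property is therefore preserved by differentiation in $t$. In particular,

$$\partial_{t_1}\cdots\partial_{t_r}\Phi(b,0)=U(b)\,\Lambda(\ell_1\cdots\ell_r) \tag{3}$$

is a polynomial in $b\in J$. Since $U$ is not, $\Lambda(\ell_1\cdots\ell_r)=0$. For $r=0$ this reads $\Lambda(1)=0$.

Thus $\Lambda$ vanishes on the algebra generated by $1$ and $L$. This algebra is dense in $C(K)$ by Stone–Weierstrass, so $\Lambda=0$. ■

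## VII. Proof of theorem 2

**Lemma.** *Let $(\xi_l)$ be i.i.d. Let $\phi(w,\xi)$ take values in a Euclidean space, be continuous in $w\in W$ and measurable in $\xi$, and satisfy $E\sup_w|\phi(w,\xi_1)|<\infty$. Then $E\phi(\cdot,\xi_1)$ is continuous, and almost surely $\frac1N\sum_{l\le N}\phi(\cdot,\xi_l)$ converges to it uniformly on $W$.*

*Proof:* Let $\omega_\rho(\xi)=\sup_{|w-w'|<\rho}|\phi(w,\xi)-\phi(w',\xi)|$. It is measurable, since $w$ and $w'$ may be restricted to a countable dense set. Uniform continuity and dominated convergence give $E\omega_\rho(\xi_1)\to0$ as $\rho\to0$, which proves the continuity claim. Cover $W$ by finitely many open balls of radius $\rho$ centered in $W$. Apply the strong law to $\phi$ at each center and to $\omega_\rho$. Almost surely,

$$\limsup_{N\to\infty}\ \sup_w\Big|\frac1N\sum_{l\le N}\phi(w,\xi_l)-E\phi(w,\xi_1)\Big|\le2E\omega_\rho(\xi_1).$$

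Let $\rho\to0$ along a sequence. ■

**Step 1: sampling the inputs.** Fix $j$ and $g\in\mathcal G$. By (A1)–(A3), the lemma applies to $F(w,X^j_l)(g(X^j_l)+\varepsilon^j_l)$, whose mean is $v(g,w)$. So $v(g,\cdot)$ is continuous and, almost surely,

$$\widehat v^{\,j}_m(g,\cdot)\to v(g,\cdot)\quad\text{uniformly on }W. \tag{4}$$

This remains true for the random function $g=G^j$. In case (a) of (A4), it follows from Fubini's theorem. In case (b), almost surely (4) holds for all $g$ in a countable dense subset of $C(Z)$, and the averages $\frac1m\sum_{l\le m}D(X^j_l)$ are bounded. Both sides of (4) are then Lipschitz in $g$ for the uniform norms, with a constant independent of $m$. Hence (4) holds for all $g\in C(Z)$ simultaneously.

**Step 2: convergence of the errors.** Let $\widehat\lambda_n(w)=\frac1n\sum_{j\le n}c(Y^j,w,v(G^j,w))$. Each $c(Y^j,\cdot,\cdot)$ is uniformly continuous on compact sets. By step 1, almost surely, for every $n$ we have $\widehat\lambda^m_n\to\widehat\lambda_n$ uniformly as $m\to\infty$. The lemma, applied to the examples $(G^j,Y^j)$, shows that $\lambda$ is continuous and that $\eta_n=\sup_W|\widehat\lambda_n-\lambda|\to0$ almost surely.

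**Step 3: convergence of the minimizers.** Fix an outcome for which these limits hold. Since $\widehat w^m_n$ minimizes $\widehat\lambda^m_n$,

$$\limsup_{m\to\infty}\big(\lambda(\widehat w^m_n)-\min\lambda\big)\le2\limsup_{m\to\infty}\,\sup_W|\widehat\lambda^m_n-\lambda|=2\eta_n.$$

Given $\rho>0$, compactness provides $\gamma>0$ such that $\lambda(w)-\min\lambda\ge\gamma$ whenever $\operatorname{dist}(w,W^*)\ge\rho$. For all large $n$ we have $2\eta_n<\gamma$, and therefore $\limsup_m\operatorname{dist}(\widehat w^m_n,W^*)\le\rho$. ■
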